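# COMPLEXITY OF EXPLICIT PROXIMAL PROCESSES FOR SADDLE PROBLEMS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Many methods for finding a saddle point of a convex-concave function $L(x,p)$ reduce the problem to ordinary optimization. One variable is frozen, a problem is solved in the other, and a feedback combines the responses. Antipin [1] studied such feedbacks for functions that need not be differentiable. Control by the derivative gives an implicit scheme whose proximal parameter $\alpha$ may be arbitrarily large. Control by the residual gives an explicit scheme, but $\alpha$ is then bounded in terms of the strength of the coupling between $x$ and $p$. One would like to know whether a better explicit feedback, with memory and adaptive parameters, could be much faster.

A simple example suggests that it could. Let $x\in\mathbb R^n$, $p\in\mathbb R^m$, $n\le m$, and
$$L(x,p)=f(x)+\langle Ax,p\rangle-g(p). \tag{1}$$
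The $n+2$ functions $L(\cdot,0)$, $L(0,\cdot)$, $L(e_1,\cdot),\dots,L(e_n,\cdot)$ determine $L$ completely. A process that can examine them finds an exact saddle point, however ill-conditioned the problem is. Thus no lower bound built on functions (1) remains valid once the number of steps exceeds the dimension by two.

In this paper we show that general coupling admits no such shortcut, and we find the order of the best possible linear rate. Suppose that $x$ and $p$ range over unit balls, that Antipin's coupling condition holds with constant 1, and that $L$ is strongly convex-concave with modulus $\mu\in[0,1]$. The singular case $\mu=0$ is included. Put
$$\nu=\min\{n,\ m,\ 1/\mu\}.$$
Even if every step discloses the whole function of the free variable, the number of steps that a deterministic process needs to reach duality gap $\varepsilon$ is of order $\nu\ln(1/\varepsilon)$ for all $\varepsilon\le c\nu^{-2}$. Randomization saves at most a factor of order $\ln 2\nu$ when $\varepsilon\le(2\nu)^{-C}$. Here and below $c$ and $C$ are positive absolute constants that may differ from formula to formula.

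**Explicit Processes and Sections of a Saddle Function.** Let $Q\subset\mathbb R^n$ and $P\subset\mathbb R^m$ be the closed unit Euclidean balls. We say that $L$ has *modulus* $\mu$ if $L(x,p)-\frac\mu2(|x|^2-|p|^2)$ is convex in $x$ and concave in $p$. The coupling condition of [1] is
$$|L(x+h,p+h')-L(x+h,p)-L(x,p+h')+L(x,p)|\le\Lambda\,|h|\,|h'|. \tag{2}$$
It places no restriction on terms that depend on one variable only. Let $\mathcal F_\mu$, $0\le\mu\le1$, be the class of continuous functions on $Q\times P$ that have modulus $\mu$ and satisfy (2) with $\Lambda=1$. Accuracy is measured by the gap
$$\Delta(x,p)=\max_{y\in P}L(x,y)-\min_{z\in Q}L(z,p).$$

The functions $L(x,\cdot)$ and $L(\cdot,p)$ are called *sections*. A *call* names one point, $x$ or $p$, and receives the corresponding section in full. A *process* chooses each call, and finally an output $(\hat x,\hat p)$, as an arbitrary function of the sections already received. A *randomized process* also uses a random seed independent of $L$, and its rules are assumed measurable. Only calls are counted.

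A section supplies all values, subgradients, best responses and proximal points in its free variable, for every $\alpha$ and every regularizer. Hence the definition covers the explicit iterations of [1] with residual or mixed control, under any rule for selecting $\alpha$ from the sections received. It also covers fictitious play and methods that solve an auxiliary game built from all past responses. It excludes only steps that require access to $L$ in both variables jointly, such as the implicit step of [1].

**Processes Controlled by a Residual and by Cuts.** For $w=(z,y)$ and $v=(x,p)$ in $\Omega=Q\times P$, put $\Phi(w,v)=L(z,p)-L(x,y)$. The unit Euler step of Antipin's residual-controlled system, with $\alpha=1$, is
$$\bar v^k=\operatorname*{argmin}_{w\in\Omega}\Big\{\tfrac12|w-v^k|^2+\Phi(w,v^k)\Big\},\qquad v^{k+1}=\operatorname*{argmin}_{w\in\Omega}\Big\{\tfrac12|w-v^k|^2+\Phi(w,\bar v^k)\Big\}. \tag{3}$$
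It takes four calls. Another possibility is to apply the method of centers of gravity [2, 3] to the variable of smaller dimension.

**Theorem 1.** *For every $N\ge4$ there is a deterministic process that makes at most $N$ calls and guarantees $\Delta(\hat x,\hat p)\le Ce^{-cN/\nu}$ on $\mathcal F_\mu$. If $\nu=1/\mu$, one may take* (3) *with averaging and restarts. Otherwise one may take the method of centers of gravity.*

Theorem 1 combines known arguments; see [1, 4] for the first method and [5, 6] for the second. Its proof is included in Appendix 1. Our main task is to show that no deterministic process improves the order of this exponent.

**Saddle Functions Generated by Chains.** The classical lower bound $cn\ln(1/\varepsilon)$ of Nemirovsky and Yudin [5] hides a convex function from an oracle that sees it only locally. A single section would expose such a function. We need a saddle function that can be changed substantially while all the sections already disclosed stay fixed.

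Call a sequence of convex functions $a_0\le a_1\le\dots\le a_M$ on $\mathbb R^d$ a *chain*. Suppose that $a_M-a_0\le u$ for a constant $u$, put $W=\frac12(a_0+a_M)$, and define
$$H(x,p)=\sum_{i=1}^M\frac{a_{i-1}(x)+a_i(x)}2\,\big(a_i(p)-a_{i-1}(p)\big)+\big(u-a_M(p)+a_0(p)\big)W(x)-uW(p). \tag{4}$$
Apart from the term $uW(x)-uW(p)$, this is the signed area of the polygon with vertices $(a_i(x),a_i(p))$.

**Lemma 1.** *The function $H$ is convex-concave, and $H(x,p)=-H(p,x)$. If $M=1$, then $H(x,p)=uW(x)-uW(p)$. If $a_{i-1}(z)=a_i(z)$, then inserting further members into the chain between $a_{i-1}$ and $a_i$ changes neither $H(\cdot,z)$ nor $H(z,\cdot)$.*

An adversary can therefore keep a lower and an upper convex function next to each other in a chain and make them touch at every point named by the process. What lies between them elsewhere remains hidden. We insert there a smaller copy of the original problem and repeat. The use of nested regions and of an extreme coordinate of the named point follows [5]. Formula (4) is what makes these devices work against whole sections.

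**Theorem 2.** *Let $d\ge18$, $K=\lfloor d/18\rfloor$, and $0\le\sigma\le1/(10d)$. For every deterministic process on $\mathbb R^d\times\mathbb R^d$ there is a continuous function $L(x,p)=-L(p,x)$ with the following properties. It has modulus $\sigma$, satisfies* (2) *with $\Lambda=5000$, and has a unique saddle point $(x^*,x^*)$, where $x^*\in[0,21]^d$. For every $k\ge1$, the point $z^k$ named in the $k$th call satisfies*
$$\|z^k-x^*\|_\infty\ge\tfrac25\,10^{-3(k-1)/K},\qquad \max_{y\in[0,21]^d}L(z^k,y)\ge\tfrac15\,10^{-6(k-1)/K}. \tag{5}$$
*If $\sigma=0$, then $L$ is also $441$-Lipschitz in each variable in the norm $\|\cdot\|_\infty$.*

Lemma 1 and Theorem 2 are proved in Appendix 2. One function serves for all $k$ in (5). In particular, no deterministic process converges superlinearly on every function of this class.

**Processes with Random Control.** The adversary of Theorem 2 reacts to the calls, so it gives no bound for randomized processes. For these we nest independent random quadratic problems. Nesting quadratics, at the cost of a logarithm, goes back to the treatment of smooth minimization in [5, Ch. 7]. Here the inner problems must also be invisible in the sections at all points outside their region. The difficulty of each quadratic problem comes from the following fact, in the spirit of the Wishart lower bounds of [7].

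**Lemma 2.** *Let $d\ge2000$, and let $G$ be a $(d-2)\times d$ matrix of independent standard Gaussian entries. Suppose that a procedure adaptively computes at most $d/1000$ products $Gx$ or $G^\top p$. With probability at least $0.9$, every nonzero $x$ for which it computes $Gx$ satisfies $|Gx|>0.04\,|x|/\sqrt d$.*

**Theorem 3.** *Let $n,m\ge1$ and $0\le\mu\le1$. For every randomized process making at most $N$ calls there is an infinitely differentiable $L\in\mathcal F_\mu$, with Hessian of norm at most $3$, such that with probability at least $3/4$*
$$\Delta(\hat x,\hat p)\ge(2\nu)^{-C(1+N/\nu)}. \tag{6}$$

Lemma 2 and Theorem 3 are proved in Appendix 3. By (6), a randomized process that reaches gap $\varepsilon\le(2\nu)^{-C}$ with probability at least $1/2$ on every function of $\mathcal F_\mu$ needs at least $c\,\nu\ln(1/\varepsilon)/\ln2\nu$ calls.

**The Optimal Rate.** Let $E_N$ be the infimum of the gaps that deterministic processes with $N$ calls can guarantee on $\mathcal F_\mu$.

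**Theorem 4.** *For all $n,m\ge1$, $0\le\mu\le1$, and $N\ge4$,*
$$\frac c\nu\,e^{-CN/\nu}\le E_N\le Ce^{-cN/\nu}. \tag{7}$$
*Hence, for $\varepsilon\le c\nu^{-2}$, the least number of calls with which a deterministic process guarantees gap $\varepsilon$ on $\mathcal F_\mu$ is*
$$\Theta\big(\min\{n,m,1/\mu\}\,\ln(1/\varepsilon)\big).$$
*For convex-concave functions on $[-1,1]^n\times[-1,1]^n$, $n\ge18$, that are $1$-Lipschitz in each variable in the norm $\|\cdot\|_\infty$, the corresponding number is $\Theta(n\ln(1/\varepsilon))$ for all $\varepsilon\le c$.*

Theorem 4 is proved in Appendix 4. It gives the cost of carrying out the implicit control of [1] by explicit means. An implicit step from the origin with parameter $\alpha\ge1$ asks for the saddle point of $L+\frac1{2\alpha}(|x|^2-|p|^2)$. As $L$ runs through $\mathcal F_0$, this function runs through $\mathcal F_{1/\alpha}$. A deterministic evaluation of one such step to high accuracy therefore takes $\Theta(\min\{n,m,\alpha\}\ln(1/\varepsilon))$ calls in the worst case.

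Let us compare (7) with earlier lower bounds. Zhang, Hong and Zhang [8] proved the bound $\Omega(\mu^{-1}\ln(1/\varepsilon))$ for proximal methods. Their functions have the form (1), so the dimension must grow with the number of iterations. Luo, Rodomanov and Stich [9] proved that gradient-span methods need $\Omega(1/\varepsilon)$ rounds of communication between the players. Podlipnova et al. [10] found the gradient complexity for smooth nonlinear coupling. Neither of these two works bounds the dimension. Goldberg and Marmolejo-Cossío [11] obtained $\Omega(\ln(1/\varepsilon))$ for best-response queries that disclose no payoffs. In (7) the dimension is fixed, the accuracy is arbitrarily high, and whole sections are disclosed.

Two points remain unsettled. The factor $1/\nu$ separating the two sides of (7) matters when $N$ is smaller than a multiple of $\nu\ln\nu$. We also do not know whether the loss of $\ln2\nu$ for randomized processes is necessary.

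## Appendix 1

**Proof of Theorem 1.** Consider first (3). We have $\Phi(v,w)=-\Phi(w,v)$ and $\Delta(v)=\max_w\Phi(v,w)$. If $v'$ minimizes $\frac12|\cdot-v|^2+\Phi(\cdot,v'')$ on $\Omega$, then strong convexity gives, for all $w\in\Omega$,
$$\tfrac12|v'-v|^2+\Phi(v',v'')\le\tfrac12|w-v|^2+\Phi(w,v'')-\tfrac12|w-v'|^2. \tag{A1.1}$$
Write $v,\bar v,v^+$ for $v^k,\bar v^k,v^{k+1}$. Apply (A1.1) to the second step of (3) with arbitrary $w$, and to the first step with $w=v^+$. The sum of the two inequalities is
$$\Phi(\bar v,w)\le\tfrac12|w-v|^2-\tfrac12|w-v^+|^2+S-\tfrac12|\bar v-v|^2-\tfrac12|v^+-\bar v|^2,$$
where $S=\Phi(v^+,v)-\Phi(\bar v,v)-\Phi(v^+,\bar v)+\Phi(\bar v,\bar v)$. This quantity consists of two mixed differences of $L$. By (2),
$$S\le|x^+-\bar x|\,|p-\bar p|+|x-\bar x|\,|p^+-\bar p|\le\tfrac12|\bar v-v|^2+\tfrac12|v^+-\bar v|^2 .$$
Summing over $T$ iterations and using convexity, we find that the mean $\hat v$ of the points $\bar v^k$ satisfies
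$$\Phi(\hat v,w)\le\frac{|w-v^0|^2}{2T}\qquad(w\in\Omega). \tag{A1.2}$$
In particular, $\Delta(\hat v)\le4/T$.

Let $\mu>0$, let $v^*$ be the saddle point, and let $w$ maximize $\Phi(\hat v,\cdot)$. Strong concavity gives $\frac\mu2|w-\hat v|^2\le\Delta(\hat v)$. Also, $\frac\mu2|v-v^*|^2\le\Phi(v,v^*)\le\Delta(v)$ for every $v$. Thus $|w-v^0|^2\le\frac6\mu\big(2\Delta(\hat v)+\Delta(v^0)\big)$. For $T=\lceil12/\mu\rceil$, (A1.2) now yields $\Delta(\hat v)\le\frac12\Delta(v^0)$. Restarting from $\hat v$ after every $T$ iterations gives the bound $Ce^{-c\mu N}$.

For the second method assume, by symmetry, that $n\le m$. Call $f=L(\cdot,0)$ and put $Q_0=\{x\in Q:f(x)\le\min_Qf+2\}$. This convex set has nonempty interior. At step $k=1,\dots,T$, take the center of gravity $x_k$ of $Q_{k-1}$, call $L(x_k,\cdot)$, choose its maximizer $p_k$, and call $L(\cdot,p_k)$. Let $g_k$ be a subgradient of the last function at $x_k$. If $g_k=0$, we have a saddle point. Otherwise put
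$$Q_k=\{x\in Q_{k-1}:\langle g_k,x-x_k\rangle\le0\}.$$
By Grünbaum's theorem [12], a cut through the center of gravity leaves at most the fraction $1-1/e$ of the volume.

Let $\varphi=\max_kL(\cdot,p_k)$, and let $z$ minimize $\varphi$ on $Q$. Condition (2) shows that $\varphi-f$ differs from a constant by at most 1. Hence $z\in Q_0$, and $\varphi\le\varphi(z)+4$ on $Q_0$. If $(1-1/e)^{T/n}<t\le1$, the set $z+t(Q_0-z)$ has greater volume than $Q_T$. Some point $y$ of it is therefore cut off at some step $k$, and
$$\max_pL(x_k,p)=L(x_k,p_k)<L(y,p_k)\le\varphi(y)\le\varphi(z)+4t .$$
By the minimax theorem, the known sections provide convex weights $\lambda_k$ with $\sum\lambda_kL(\cdot,p_k)\ge\varphi(z)$ on $Q$. Put $\hat p=\sum\lambda_kp_k$, so that $L(\cdot,\hat p)\ge\varphi(z)$ by concavity. Let $\hat x$ be the point $x_k$ with the least value $L(x_k,p_k)$. Then $\Delta(\hat x,\hat p)\le4(1-1/e)^{T/n}$ after $2T+1$ calls. This proves Theorem 1.

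## Appendix 2

**Proof of Lemma 1.** Add the sum in (4) to the same sum with $x$ and $p$ exchanged. The result telescopes to
$$a_M(x)a_M(p)-a_0(x)a_0(p)=W(x)(a_M-a_0)(p)+W(p)(a_M-a_0)(x).$$
Hence $H(x,p)+H(p,x)=0$. For fixed $p$, (4) is a constant plus a combination of the $a_i(x)$ with nonnegative weights whose sum is $u$. It is therefore convex in $x$, and antisymmetry gives concavity in $p$. The case $M=1$ is immediate. Finally, if $a_{i-1}(z)=a_i(z)$, every inserted function has this same value at $z$. All terms of (4) affected by the insertion then vanish at $p=z$. So $H(\cdot,z)$ is unchanged, and by antisymmetry so is $H(z,\cdot)$. This proves the lemma.

**Proof of Theorem 2.** We describe one stage, which answers $K$ calls, and then nest the stages. Put $\theta=10^{-3}$ and
$$\delta(x)=\max\Big\{0,\ \max_i(-x_i),\ \max_i(x_i-21),\ \frac1d\sum_ix_i-4\Big\},\qquad\delta_1=\max\{\delta,1\},$$
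$$\psi=\tfrac{441}2(\delta+\delta_1),\qquad\Psi(x)=\psi(x)+\tfrac\sigma2|x|^2 .$$
The functions $\delta$ and $\delta_1$ are convex, piecewise affine, and 1-Lipschitz in $\|\cdot\|_\infty$. Both $\psi$ and $\Psi$ are minimal at $0$.

Every chain of the stage will begin with $a_0=21\delta$ and end with $a_M=21\delta_1$, and we take $u=21$. Thus $uW=\psi$. The end members coincide outside the set $D=\{\delta<1\}\subset(-1,22)^d$. By Lemma 1, the function
$$R(x,p)=H(x,p)-\psi(x)+\psi(p) \tag{A2.1}$$
vanishes outside $D\times D$. It follows from (4) that $|R|\le441$.

*Step 1. Answering $K$ calls.* Put
$$\ell_i(x)=19-x_i,\qquad f_0=21\delta,\qquad g=\max\{f_0,\ell_1,\dots,\ell_d\}.$$
Since $\ell_i\le19+\delta$, we have $g\le21\delta_1$. If the mean of the coordinates of $x$ is at least 5, then $f_0(x)\ge21$. Otherwise some $\ell_i(x)$ exceeds 14. Together with $g\ge21\delta$, this gives
$$14\,\delta_1\le g\le21\,\delta_1 . \tag{A2.2}$$

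Start with the chain $f_0\le g\le21\delta_1$. When the $k$th call of the stage names $z$, choose an index $i_k$ at which $z_i$ is least. Insert $f_k=\max\{f_{k-1},\ell_{i_k}\}$ immediately below $g$, and answer using the resulting function $H$. We have $f_k(z)=g(z)$. All later insertions of the stage lie between $f_k$ and $g$, so by Lemma 1 they preserve both sections at $z$.

*Step 2. Closing the stage.* Let $I=\{i_1,\dots,i_K\}$ and choose $j\notin I$. Define $\zeta\in\mathbb R^d$ by $\zeta_i=20$ for $i\in I$, $\zeta_j=1$, and $\zeta_i=2$ otherwise. Then $\|\zeta\|_1\le2d+18K\le3d$. On the cube $V=\{\|x-\zeta\|_\infty<\frac12\}$ we have
$$\delta=0,\qquad f_0=\dots=f_K=0,\qquad g(x)=19-x_j .$$
In particular, none of the $K$ named points lies in $V$. Define
$$\gamma(x)=1+\frac{x_j-1}2+\frac17\Big[\theta^2\psi\Big(\frac{x-\zeta}\theta\Big)-\theta^2\psi(0)-\sigma\langle\zeta,x-\zeta\rangle\Big].$$
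This function is convex, and $\gamma(\zeta)=1$. Its Lipschitz constant in $\|\cdot\|_\infty$ is at most $\frac12+63\theta+\frac3{70}<\frac{13}{21}$. Since $\|x-\zeta\|_\infty\le20+\delta(x)\le21\delta_1(x)$, we obtain from (A2.2)
$$\gamma\le1+13\delta_1\le14\delta_1\le g\quad\text{on }\mathbb R^d .$$
We may therefore insert $b_1=\max\{f_K,\gamma\}$ and $b_2=\max\{b_1,14\}$. The final chain of the stage is
$$f_0\le f_1\le\dots\le f_K\le b_1\le b_2\le g\le21\delta_1 . \tag{A2.3}$$
Let $H$ now correspond to (A2.3), and put $F=H+\frac\sigma2(|x|^2-|p|^2)$. The function $F$ has modulus $\sigma$.

On $V$ the members of (A2.3) equal $0,\dots,0,\ \gamma(x),\ 14,\ 19-x_j,\ 21$. For $x,p\in V$, the part of (4) that depends on $x$ is consequently $7\gamma(x)+\frac72(19-x_j)$. The two explicit terms in $x_j$ cancel. After $\frac\sigma2|x|^2$ is added, what remains is $\theta^2\Psi((x-\zeta)/\theta)$ plus a constant. As $F(p,p)=0$, it follows that
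$$F(x,p)=\theta^2\Psi\Big(\frac{x-\zeta}\theta\Big)-\theta^2\Psi\Big(\frac{p-\zeta}\theta\Big)\qquad(x,p\in V). \tag{A2.4}$$

*Step 3. The coupling constant.* Denote the members of (A2.3) by $a_0,\dots,a_M$. All are 21-Lipschitz in $\|\cdot\|_\infty$, so $H$ is 441-Lipschitz in each variable in that norm. Put $\alpha_i=a_i(x+h)-a_i(x)$ and $\beta_i=a_i(p+h')-a_i(p)$. Expansion of (4) shows that the mixed difference of $H$, and also of $F$, equals
$$B=\frac12\sum_{i=0}^M\alpha_i(\beta_{i+1}-\beta_{i-1}), \tag{A2.5}$$
with indices taken modulo $M+1$.

Both $B$ and $|h||h'|$ are additive under subdivision of the segments $[x,x+h]$ and $[p,p+h']$. We may thus assume that, on each of these segments, every $f_k$ is identically $f_{k-1}$ or identically $\ell_{i_k}$.

Split the indices $0,\dots,M$ into consecutive blocks as follows. Start a block at $0$, at each $k\le K$ for which $f_k\not\equiv f_{k-1}$ on $[x,x+h]$, and at each of the last four indices. The sequence $\alpha$ is constant on each block. Its values on the first block and on the last four are at most $21|h|$ in magnitude. Its values on the other blocks are $-h_i$ for distinct $i$. So the squares of the block values sum to at most $(5\cdot441+1)|h|^2=2206|h|^2$. The same holds for $\beta$ and $h'$, with their own blocks.

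Let $[s_r,t_r]$ be the blocks of $\alpha$, numbered cyclically. Summing (A2.5) over each block gives
$$2B=\sum_r\alpha_{s_r}\big[(\beta_{s_{r+1}}-\beta_{s_r})+(\beta_{t_r}-\beta_{t_{r-1}})\big].$$
The indices $s_r$ go once around the cycle, so they enter and leave each block of $\beta$ at most once. Hence $\sum_r(\beta_{s_{r+1}}-\beta_{s_r})^2\le4\cdot2206|h'|^2$. The same bound holds for the indices $t_r$. The Cauchy–Schwarz inequality gives $|B|\le4412|h||h'|$. Thus $F$ satisfies (2) with $\Lambda=5000$.

*Step 4. Nesting the stages.* We construct antisymmetric functions $L_s$, points $\zeta^s$, and open sets $V_s$ such that
$$L_s(x,p)=\theta^{2s}\big[\Psi(T_sx)-\Psi(T_sp)\big]\quad\text{on }V_s\times V_s,\qquad T_sx=\theta^{-s}(x-\zeta^s). \tag{A2.6}$$
Begin with $\zeta^0=0$ and $V_0=\mathbb R^d$, so that (A2.6) defines $L_0$. For the next $K$ calls after stage $s$, run Steps 1 and 2 in the coordinates $T_s$. Each answer is the section of
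$$L_s(x,p)+\theta^{2s}R(T_sx,T_sp), \tag{A2.7}$$
where $R$ is given by (A2.1) for the current chain. Let $L_{s+1}$ be (A2.7) for the final chain, and put
$$\zeta^{s+1}=\zeta^s+\theta^s\zeta,\qquad V_{s+1}=T_s^{-1}V=\{\|x-\zeta^{s+1}\|_\infty<500\,\theta^{s+1}\}.$$
The set $T_s^{-1}\bar D$ is a compact subset of $V_s$ and contains $V_{s+1}$. On $V_s\times V_s$ we have $L_{s+1}=\theta^{2s}F(T_sx,T_sp)$. Hence (A2.4) gives (A2.6) for $s+1$.

Outside the compact set $T_s^{-1}\bar D\times T_s^{-1}\bar D$ we have $L_{s+1}=L_s$. Near every point, therefore, $L_{s+1}$ coincides either with $L_s$ or with a rescaled copy of $F$. The rescaling preserves the modulus and the constant in (2), and it does not increase Lipschitz constants. All these properties are local; for (2) this follows by subdividing the two segments. By induction they hold for every $L_s$. Since $|L_{s+1}-L_s|\le441\theta^{2s}$, they also hold for the uniform limit $L$.

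If $z\notin V_s$, the sections of $L$ and $L_s$ at $z$ coincide. The points named in stage $s$ lie outside $V_s$. Thus all the answers given were sections of $L$.

*Step 5. The estimates.* The points $\zeta^s$ lie in $[0,21]^d$ and converge to a point $x^*$ with $\|x^*-\zeta^s\|_\infty\le21\theta^s$. By (A2.6), the convex function $L_s(\cdot,\zeta^s)$ attains its minimum $0$ at $\zeta^s$. In the limit $L(\cdot,x^*)\ge0$, so $(x^*,x^*)$ is a saddle point.

Let $s\ge1$. On the boundary of $V_s$ we have $\|T_sx\|_\infty=500$, and so $\delta(T_sx)\ge479$. There
$$\Psi(T_sx)-\Psi(0)\ge\tfrac{441}2(479+478)>2\cdot10^5 .$$
Convexity along rays from $\zeta^s$ now gives
$$L(z,\zeta^s)=L_s(z,\zeta^s)\ge\tfrac15\theta^{2(s-1)}\qquad(z\notin V_s). \tag{A2.8}$$
The saddle value is zero, so by (A2.8) and antisymmetry both components of any saddle point lie in every $V_s$. The saddle point is therefore unique. For $z\notin V_s$ we also have $\|z-x^*\|_\infty\ge479\theta^s\ge\frac25\theta^{s-1}$. The $k$th call belongs to stage $s=\lceil k/K\rceil$, and $s-1\le(k-1)/K$. This gives (5) and proves Theorem 2.

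## Appendix 3

We use two standard facts about a $k\times l$ matrix $\Gamma$ of independent standard Gaussian entries. If $l\ge k+2$, then $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(l-k-1)$ [13]. Also, $\mathbb P(\|\Gamma\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$ for $t>0$ [14].

**Proof of Lemma 2.** Fix the random seed of the procedure. Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{d-2}$ be the spans of the vectors $x$ and $p$ queried so far. Let $Z$ be the span of $Y$ and of the answers to the queries $x$. By linearity, we may assume that each new query is a unit vector orthogonal to $X$ or to $Y$, respectively, provided that we prove the assertion for all nonzero vectors of the final space $X$.

By rotational invariance and induction, the block of $G$ from $X^\perp$ to $Y^\perp$ is standard Gaussian conditionally on the past. The answers thus have the following conditional laws.

- The answer to $p$ is a vector of $X$ determined by the past, plus a standard Gaussian vector of $X^\perp$.
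- The answer to $x$ is a vector of $Y$ determined by the past, plus a standard Gaussian vector of $Z\cap Y^\perp$, plus an independent vector of $Z^\perp$. The last vector has uniform direction, and its squared length is $\chi^2$ with $a=d-2-\dim Z$ degrees of freedom.

Call the resulting law of the transcript $\mathbb P$. Let $\mathbb P'$ be the law obtained by using $a+4$ degrees of freedom in place of $a$. The ratio of the two $\chi^2$ densities at $t$ is $t^2/(a(a+2))$. By Jensen's inequality, each query contributes at most
$$\ln\frac{(a+4)(a+6)}{a(a+2)}\le\frac8a\le\frac{16}d$$
to the relative entropy of $\mathbb P'$ with respect to $\mathbb P$. By Pinsker's inequality, the total variation distance is at most $\sqrt{0.008}<0.09$.

The law $\mathbb P'$ can be realized with a $(d+2)\times d$ standard Gaussian matrix $G'$. Maintain a linear isometry $U:Z\to\mathbb R^{d+2}$. For a query $p$, extend $U$ isometrically to $p$ by a rule depending only on the past, and answer $G'^\top Up$. For a query $x$, write $G'x=Uz+y$ with $z\in Z$ and $y\perp UZ$. Draw a uniform unit vector $\omega\in Z^\perp$, answer $z+|y|\omega$, and put $U\omega=y/|y|$. The description of conditional laws, applied to $G'$, shows that this transcript has law $\mathbb P'$.

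In this realization, $U$ maps the answer for any $x\in X$ to $G'x$, so that answer has length $|G'x|$. Since $\mathbb E\operatorname{tr}(G'^\top G')^{-1}=d$, Markov's inequality shows that the least singular value of $G'$ is at most $0.04/\sqrt d$ with probability at most $0.0016$. Under $\mathbb P$, the assertion therefore fails with probability less than $0.0016+0.09<0.1$. This proves the lemma.

**Proof of Theorem 3.** It suffices to use some of the coordinates of $x$ and $p$. If $x'$ and $p'$ are the unused ones, we add $\frac\mu2(|x'|^2-|p'|^2)$. Sections of the extended function are computable from those of the original, and its gap is at least the original gap at the projected point. We construct a random $L$ for which (6) holds with probability at least $3/4$. Averaging then gives a fixed $L$.

Suppose first that $d=\lfloor\nu/1800\rfloor\ge2000$. Take $x\in\mathbb R^d$, $p\in\mathbb R^{d-2}$, $\sigma=1/(300d)$, and $K=\lfloor d/2000\rfloor$.

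*Step 1. Joining quadratic functions.* Fix a smooth function $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[\frac34,\infty)$. Put $\chi_r(x,p)=\chi(|x|/r)\chi(|p|/r)$ and $B(r)=\{|x|<r,\ |p|<r\}$. By the product rule, there is an absolute constant $C_0\ge1$ such that
$$\|\nabla^2(\chi_rR)\|\le C_0\eta \tag{A3.1}$$
for every quadratic polynomial $R$ with $R(0)=0$, $|\nabla R(0)|\le\eta r$, and $\|\nabla^2R\|\le\eta$.

Suppose that a function equals a quadratic $q$ of modulus $\sigma'$ on $B(r)$. Add $\chi_rR$, where $\eta\le\sigma'/(2C_0)$. The function is unchanged outside $B(r)$ and equals $q+R$ on $B(r/2)$. On $B(r)$ its Hessian differs from that of $q$ by at most $\sigma'/2$. We call this an *operation*.

For $\|A\|\le1$ put
$$q_*=\tfrac12(|x|^2-|p|^2),\qquad q_A=\sigma q_*+\langle Ax,p\rangle .$$
For $0\le\lambda\le1$, the quadratic $\lambda q_*+(1-\lambda)q_A$ has modulus $\max\{\lambda,\sigma\}$ and Hessian of norm at most 2. Also, $\|\nabla^2(q_*-q_A)\|\le2$. One operation can therefore change $\lambda$ by any amount up to $\max\{\lambda,\sigma\}/(4C_0)$. So $O(\ln d)$ operations lead from $q_*$ to $q_A$, or back, with a schedule independent of $A$. They reduce the radius by a factor at most $d^C$. Throughout, the function has modulus $\sigma/2$ and Hessian of norm at most 3.

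*Step 2. One stage.* Take $G$ as in Lemma 2. Put $A=G/(3\sqrt d)$ if this matrix has norm at most 1, and $A=0$ otherwise. The second case has probability at most $e^{-d/2}$.

Starting from $q_*$ on $B(1)$, pass to $q_A$ on $B(r)$, where $r\ge d^{-C}$. Make one more operation with $R=-\tau x_1$, where $\tau=\sigma r/(8C_0)$. Call the result $F_A$. The matrix enters $F_A$ only through $\langle Ax,p\rangle$. Hence each section of $F_A$ is computable from one product, $Ax$ or $A^\top p$.

The saddle point $v^*=(x^*,p^*)$ of $q_A-\tau x_1$ satisfies
$$\sigma x^*+A^\top p^*=\tau e_1,\qquad Ax^*=\sigma p^*,\qquad x^*=\sigma\tau(\sigma^2I+A^\top A)^{-1}e_1 . \tag{A3.2}$$
Thus $|v^*|\le\tau/\sigma\le r/8$ and $|x^*|\ge\sigma\tau/2$. Put $\rho=\sigma^3\tau/2$. On $v^*+B(\rho)\subset B(r/2)$, the function $F_A$ is $q_A(v-v^*)$ plus a constant. By operations centered at $v^*$ within this set, pass to $q_*(v-v^*)$ plus a constant on $v^*+B(\theta)$. Here $\theta$ is nonrandom, and $d^{-C}\le\theta\le\rho$.

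Say that a call *hits* the stage if it names $x$ with $|x-x^*|<\rho$, or $p$ with $|p-p^*|<\rho$. Any other call receives a section of $F_A$, whatever further changes are made inside $v^*+B(\rho)$.

*Step 3. A hit within $K$ calls has probability at most $1/8$.* Consider the matrix $G/(3\sqrt d)$. Let $s_i$ be its nonzero singular values, $b_i$ the components of $e_1$ along the corresponding right singular vectors, and $b_0$ the projection of $e_1$ on its two-dimensional kernel. Rotational invariance and the first Gaussian fact give $\mathbb E\sum b_i^2/s_i^2=9(d-2)$. Moreover,
$$\mathbb P(|b_0|^2\le t)=1-(1-t)^{(d-2)/2}\le dt/2\qquad(0\le t\le1).$$
Except on an event of probability at most $0.02+e^{-d/2}$, we therefore have $A=G/(3\sqrt d)$, $\sum b_i^2/s_i^2\le900d$, and $|b_0|^2\ge1/(50d)$. Then (A3.2) gives
$$|Ax^*|^2\le900d\,\sigma^2\tau^2,\qquad|x^*|^2\ge\frac{\tau^2}{50d\,\sigma^2},$$
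and so $|Ax^*|\le\sigma|x^*|$.

Run the process for $K$ calls with answers taken from $F_A$. For a call $x$ put $\tilde x=x$. For a call $p$ put $\tilde x=(\tau e_1-A^\top p)/\sigma$. In both cases compute $A\tilde x$ as well. This uses at most $2K\le d/1000$ products, and the run agrees with the true one up to the first hit.

At a hit, (A3.2) gives $|\tilde x-x^*|\le\rho/\sigma\le\sigma|x^*|$. Outside the exceptional event, $\tilde x$ is then nonzero and
$$|A\tilde x|\le2\sigma|x^*|\le4\sigma|\tilde x|,\qquad\text{that is,}\qquad|G\tilde x|\le0.04\,|\tilde x|/\sqrt d .$$
By Lemma 2, the probability of a hit is at most $0.1+0.02+e^{-d/2}<1/8$.

*Step 4. Nesting the stages.* Carry out $J=2\lceil(N+1)/K\rceil$ stages with independent matrices. Each is placed in the final region $v^*+B(\theta)$ of its predecessor, with lengths multiplied by $\theta$ and values by $\theta^2$. The resulting function is smooth, has modulus $\sigma/2$, and has Hessian of norm at most 3. Its saddle point is the last center, which lies in $B(1)$.

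Treat the output $\hat x$ as an additional call. Let $t_s$ be the number of the first call that hits stage $s$, with $t_s=\infty$ if there is none, and put $t_0=1$. The regions are nested, so $t_s$ is nondecreasing. The points named up to and including call $t_{s-1}$ are determined by the seed and the first $s-1$ matrices.

Call stage $s$ *short* if $t_{s-1}<\infty$ and $t_s<t_{s-1}+K$. Applying Step 3 conditionally on the seed and the earlier matrices, we see that each stage is short with probability at most $1/8$. If $t_J\le N+1$, more than $J/2$ stages are short. By Markov's inequality this has probability at most $1/4$.

With probability at least $3/4$, therefore, $\hat x$ is at distance at least $\rho\theta^{J-1}\ge\theta^J$ from the first component of the saddle point. Strong convexity then gives $\Delta(\hat x,\hat p)\ge\frac\sigma4\theta^{2J}$. Divide the function by 3. It now satisfies (2) with $\Lambda=1$ and has modulus $1/(1800d)\ge\mu$. Since $J\le C(1+N/\nu)$, we obtain (6).

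*Step 5. Bounded $\nu$.* If $\nu<3.6\cdot10^6$, take scalar $x$ and $p$. Use the stage
$$x^2-p^2-\tau\chi_1(x,p)(x-p),$$
where $\tau$ is uniform on $\{1,\dots,8\}/(16C_0)$. By (A3.1), this function has modulus 1, satisfies (2) with $\Lambda=1$, and has Hessian of norm at most 3. On $B(1/2)$ it equals $(x-\tau/2)^2-(p-\tau/2)^2$. With $\rho=\theta=1/(64C_0)$, the eight possible intervals for a hit are disjoint. Thus a call chosen independently of $\tau$ hits with probability at most $1/8$. Step 4 applies with $K=1$, without division by 3, and gives a gap of at least $\frac12\theta^{4(N+1)}$. This implies (6) and proves Theorem 3.

## Appendix 4

**Proof of Theorem 4.** The upper bound in (7) is Theorem 1. If $\nu<9\cdot10^5$, the lower bound follows from Theorem 3.

Otherwise put $d=\lfloor\nu/50000\rfloor\ge18$, $\sigma=5000\mu\le1/(10d)$, and $r=21\sqrt d$. For a function $L$ as in Theorem 2, set
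$$\tilde L(x,p)=\frac{L(rx,rp)}{5000\,r^2},$$
and extend it to the unused coordinates as in Appendix 3. The result belongs to $\mathcal F_\mu$.

A process for $\tilde L$ induces a process for $L$. We let the latter name the rescaled projection of $\hat x$ as its call number $N+1$ and repeat that call thereafter. Choose $L$ for this process by Theorem 2. The cube $[0,21]^d/r$ lies in the unit ball, and antisymmetry gives $\min_z\tilde L(z,p)\le\tilde L(p,p)=0$. Hence (5) yields
$$\Delta(\hat x,\hat p)\ge\frac{10^{-6N/K}}{25000\,r^2}\ge\frac c\nu\,e^{-CN/\nu}.$$
This proves (7). The lower bound requires $N\ge C^{-1}\nu\ln\big(c/(\nu\varepsilon)\big)$ for gap $\varepsilon$. The logarithm is at least $\frac12\ln(1/\varepsilon)$ when $\varepsilon\le c^2\nu^{-2}$, which gives the stated number of calls.

For the cube, apply Theorem 2 with $d=n$ and $\sigma=0$, and use $L(21x,21p)/(21\cdot441)$. This function is 1-Lipschitz in each variable, and the same argument gives a gap of at least $ce^{-CN/n}$. For the upper bound, run the method of centers of gravity from Appendix 1 with $Q_0$ equal to the whole cube. The function $\varphi$ varies by at most 2 on it, so $2T$ calls give a gap of at most $2(1-1/e)^{T/n}$. This proves Theorem 4.

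## LITERATURE CITED

1. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, Vol. 28, No. 11, pp. 1498–1510 (1992).

2. Levin A.Yu., On an algorithm for the minimization of convex functions, *Soviet Mathematics Doklady*, Vol. 6, pp. 286–290 (1965).

3. Newman D.J., Location of the maximum on unimodal surfaces, *Journal of the ACM*, Vol. 12, pp. 395–398 (1965).

4. Nemirovski A., Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, Vol. 15, pp. 229–251 (2004).

5. Nemirovsky A.S. and Yudin D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

6. Jiang H., Lee Y.T., Song Z., and Wong S.C., An improved cutting plane method for convex optimization, convex-concave games and its applications, arXiv:2004.04250 (2020).

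7. Braverman M., Hazan E., Simchowitz M., and Woodworth B., The gradient complexity of linear regression, in: *Proceedings of the 33rd Conference on Learning Theory* (2020).

8. Zhang J., Hong M., and Zhang S., On lower iteration complexity bounds for the convex concave saddle point problems, *Mathematical Programming*, Vol. 194, pp. 901–935 (2022); arXiv:1912.07481.

9. Luo R., Rodomanov A., and Stich S.U., Efficient gradient methods for distributed saddle problems, arXiv:2605.18604 (2026).

10. Podlipnova I., Dorofeev I., Dorn Yu., Nguyen N.T., Fomin I., and Gasnikov A., Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.

11. Goldberg P.W. and Marmolejo-Cossío F.J., Learning convex partitions and computing game-theoretic equilibria from best response queries, arXiv:1807.06170 (2018).

12. Grünbaum B., Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, Vol. 10, pp. 1257–1261 (1960).

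13. Muirhead R.J., *Aspects of Multivariate Statistical Theory*, Wiley (1982).

14. Davidson K.R. and Szarek S.J., Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland (2001), pp. 317–366.
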